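\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}^*}
\renewcommand{\P}{\mathbb{P}^*}
\newcommand{\KL}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Sn}{\mathbf{S}_n}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Caux}{C_{\mathrm{aux}}}
\newcommand{\rmix}{\rho_{\mathrm{mix}}}
\newcommand{\As}[1]{\textup{\textbf{[A$\star$#1]}}}
\newcommand{\Am}[1]{\textup{\textbf{[A#1]}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{An elementary proof of the oracle inequality for the MLE\\
in misspecified nonparametric hidden Markov models}
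\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden Markov models are often fitted to data that no hidden Markov model
generated. For data that mix and forget their past exponentially fast,
Leh\'ericy proved that the penalized maximum likelihood estimator satisfies an
oracle inequality in Kullback--Leibler divergence rate. We give a short,
self-contained proof of this theorem. The two assumptions on the data together
yield a Bernstein inequality through a recursion in $\mathbf{L}^2$, and a union
bound over one finite net per model completes the argument. The proof also
removes one assumption and lowers the residual term from $(\log n)^{10}/n$ to
$(\log n)^5/n$, with a smaller penalty.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $n$ consecutive values of a stationary process with unknown law
$\P$ are observed, and that a model is fitted to them by maximum likelihood.
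When $\P$ lies outside the model, which is then called \emph{misspecified}, the
natural aim is to do almost as well as the best element of the model. An oracle
inequality says that this aim is met for a finite sample.

The models considered here are hidden Markov models (HMMs) with finitely many
states. The number of states and the complexity of the emission densities are
both selected by penalization. For parametric HMMs, the asymptotic study of the
maximum likelihood estimator (MLE) goes back to \citet{BP66} and
\citet{Leroux92}, and misspecification was treated by \citet{MF04} and
\citet{DM12}. \citet{Leh21} obtained an oracle inequality in the nonparametric
misspecified case. That theorem is the subject of this paper.

Its original proof starts from the Bernstein inequality of \citet{MPR09} for
strongly mixing sequences and adapts to it the chaining and peeling arguments of
\citet{Massart07}. The entropy bound needed for chaining comes from propagating
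brackets through the forward--backward decomposition of the filter. We know of
no other proof, and the related later results that we know concern other losses.
\citet{ALR24} use martingale methods, under Lipschitz and conditional tail
assumptions, to bound a random loss: the average of the conditional divergences
along the observed path. \citet{Nembe27} bounds a R\'enyi divergence between
path laws for minimum description length estimators, and \citet{PLRH26} bound
the Hellinger error of the MLE for Gaussian HMMs.

We prove Leh\'ericy's theorem without any of these tools. In simplified form,
our statement (Theorem~\ref{th:main}) is that for a large enough penalty, with
probability at least $1-e^{-t}-2n^{-2}$, the penalized MLE $\hat\theta$
satisfies
\[
\KL(\hat\theta)\leq(1+\eta)\inf_{S}\Big\{\inf_{\theta\in S}\KL(\theta)
+2\,\pen_n(S)\Big\}+\frac{A}{\eta}\,t\,\frac{(\log n)^5}{n},
\]
where $S$ runs over the models and $\KL(\theta)$ is the Kullback--Leibler
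divergence rate between $\P$ and the HMM with parameter $\theta$.

Two observations make the proof short. The first is that the forgetting
assumption, used in the original proof to truncate the memory of the likelihood,
also helps with concentration. It says that well-spaced windows of observations
form a Markov chain, up to a factor $e^{1/n}$ per step. The mixing assumption
says that the transition operator of this chain almost annihilates centered
functions in $\mathbf{L}^2$. Exponential moments are then bounded by the
triangle inequality. The second observation is that chaining is unnecessary,
because the penalty already pays for a net of precision $1/n$ in supremum norm.
Since the forward recursion of an HMM has nonnegative coefficients, a one-line
induction shows that rounding the parameters produces such a net.

The individual techniques are classical. The reduction to bounded functions of
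finitely many observations, and the final deduction of the oracle inequality,
follow \citet{Leh21}. Combining Bernstein's inequality with a union bound over a
discretized model is the complexity regularization method of \citet{Barron91},
applied to mixing data by \citet{MM96} and \citet{SC09}. An entrywise
discretization of HMM parameters also appears in \citet{PLRH26}. Bounding
exponential moments by operator norms is the usual method for Markov chains
\citep{Gillman98,Lezaud98,Kachaiev26}. Our version is closest to those of
\citet{Healy08} and \citet{CLLM12}, and the splitting of a sum along residue
classes goes back to \citet{Hoeffding63}. Finally, we include proofs of two
known kinds of estimate: the forgetting of the filter \citep{BP66,DMR04}, and a
bound on the second moment of a log-likelihood ratio by its mean
\citep[compare][]{WS95}.

Section~\ref{sec:setting} recalls the setting and Section~\ref{sec:main} states
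the result. Section~\ref{sec:persp} comments on the scope of the method. The
complete proof occupies Section~\ref{sec:proof}.

\section{Notations and assumptions}
\label{sec:setting}

The setting and the names of the assumptions are those of \citet{Leh21}. We
follow the revised version of that paper, where the number of states may be as
large as $n$. Throughout:
\begin{itemize}
\item $[K]=\{1,\dots,K\}$ and $y_a^b=(y_a,\dots,y_b)$;
\item $\Y$ is a Polish space and $\lambda$ a Borel probability measure on it;
densities are taken with respect to $\lambda$ or its powers;
\item $\E$ and $\|\cdot\|_2$ are the expectation and the $\mathbf{L}^2$ norm
under the true law $\P$.
\end{itemize}

\subsection{Hidden Markov models}

A parameter $\theta=(K,\pi,\Q,\gamma)$ consists of a number of states $K$, a
probability vector $\pi$ and a transition matrix $\Q$ on $[K]$, and probability
densities $\gamma=(\gamma_x)_{x\in[K]}$ on $\Y$. It gives a string $y_a^b$ the
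density
\[
p_\theta(y_a^b)=\sum_{x_a,\dots,x_b\in[K]}\pi(x_a)
\prod_{i=a}^{b-1}\Q(x_i,x_{i+1})\prod_{i=a}^{b}\gamma_{x_i}(y_i),
\]
and the empty string has density $1$. Thus the hidden chain always starts from
$\pi$ at the first index of the string. We set
$p_\theta(y_b\mid y_a^{b-1})=p_\theta(y_a^b)/p_\theta(y_a^{b-1})$ and
$l_n(\theta)=\log p_\theta(Y_1^n)$.

\subsection{The model selection estimator}

For $K\geq1$ and $M$ in a countable set $\Mcal$, the model $S_{K,M,n}$ is a set
of parameters with $K$ states. Fix a set $\Kcal_n$ of positive integers and a
set $\Mcal_n\subset\Mcal$, and let $\Sn$ be the union of the models indexed by
$\Kcal_n\times\Mcal_n$. Given a penalty $\pen_n$, choose
\[
\hat\theta_{K,M}\in\operatorname*{arg\,max}_{\theta\in S_{K,M,n}}l_n(\theta),
\qquad
(\hat K,\hat M)\in\operatorname*{arg\,max}_{K\in\Kcal_n,\,M\in\Mcal_n}
\Big(\frac1n l_n(\hat\theta_{K,M})-\pen_n(K,M)\Big).
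\]
The estimator is $\hat\theta=\hat\theta_{\hat K,\hat M}$. As in the original
statement, the maximizers are supposed to exist.

\subsection{Assumptions on the true distribution}

Under $\P$, the process $(Y_i)_{i\in\mathbb{Z}}$ is stationary and has
conditional densities $p^*(y_i\mid y_{i-m}^{i-1})$. Let $\rmix(m)$ be the
supremum of $|\mathrm{Corr}(U,V)|$ over square integrable functions $U$ of
$(Y_i)_{i\leq0}$ and $V$ of $(Y_i)_{i\geq m}$.
\begin{description}
\item[\As{tail}] For some $\delta>0$, the quantity
$M_\delta=\sup_{i,m}\E[p^*(Y_i\mid Y_{i-m}^{i-1})^\delta]$ is finite.
\item[\As{forget}] For some $C_*>0$ and $\rho_*\in(0,1)$, all $i$, all
$m'\geq m\geq1$ and all $y_{i-m'}^i$,
\[
\big|\log p^*(y_i\mid y_{i-m}^{i-1})-\log p^*(y_i\mid y_{i-m'}^{i-1})\big|
\leq C_*\rho_*^{m-1}.
\]
\item[\As{mix}] For some $c_*>0$ and some integer $n_*\geq1$, we have
$\rmix(m)\leq4e^{-c_*m}$ whenever $m\geq n_*$.
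\end{description}

\subsection{Model assumptions}

Put $b_\gamma(y)=\log\big(K^{-1}\sum_x\gamma_x(y)\big)$ and
$b(y)=\sup_{(K,\pi,\Q,\gamma)\in\Sn}|b_\gamma(y)|$.
\begin{description}
\item[\Am{ergodic}] For some $C_\Q\geq1$ and all $(K,\pi,\Q,\gamma)\in\Sn$, every
entry of $K\pi$ and of $K\Q$ lies between $(C_\Q\log n)^{-1}$ and $C_\Q\log n$.
\item[\Am{tail}] For some $C_\gamma\geq1$ and all $u\geq1$, we have
$\P\big(b(Y_1)\geq C_\gamma(\log n)u\big)\leq e^{-u}$.
\item[\Am{entropy}] There are integers $m_M\geq0$ and numbers
$\Caux(M,K,D,n)\geq1$ such that, for all $M,K,D,n$ and $s>0$, the class
\[
\big\{\gamma_x\one_{\{b\leq D\}}:(K,\pi,\Q,\gamma)\in S_{K,M,n},\ x\in[K]\big\}
\]
is covered by at most $\max(\Caux(M,K,D,n)/s,1)^{m_M}$ brackets of size $s$.
Such a bracket is a set $\{g:g_1\leq g\leq g_2\}$ with $\sup|g_2-g_1|\leq s$.
\end{description}
The original theorem has a further assumption \Am{growth}, which bounds
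$\log\Caux$ by a power of $n$. We do not need it.

\subsection{Limit of the normalized log-likelihood}

The loss of a parameter $\theta\in\Sn$ is its prediction error
\begin{equation}
\label{eq:K}
\KL(\theta)=\lim_{m\to\infty}
\E\bigg[\log\frac{p^*(Y_0\mid Y_{-m}^{-1})}{p_\theta(Y_0\mid Y_{-m}^{-1})}\bigg].
\end{equation}
We check in Section~\ref{sec:trunc} that the limit exists and is finite. It is
nonnegative, because each term is an expected Kullback--Leibler divergence. By
stationarity and Ces\`aro's lemma, it is the difference between the limits of
the expected normalized log-likelihoods of $p^*$ and $p_\theta$. It is therefore
the loss denoted by $\KL(K,\Q,\gamma)$ in \citet{Leh21}.

\section{Main results}
\label{sec:main}

From now on $\Caux$ stands for $\Caux(M,K,3C_\gamma(\log n)^2,n)$, and
\[
d_{K,M}=m_MK+K^2-1.
\]

\begin{theorem}
\label{th:main}
Suppose that \As{tail}, \As{forget}, \As{mix}, \Am{ergodic}, \Am{tail} and
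\Am{entropy} hold, and let $w_M\geq0$ satisfy
$\sum_{M\in\Mcal}e^{-w_M}\leq e-1$. There are constants $A$ and $C_\pen$,
depending only on $(C_\Q,C_\gamma,n_*,c_*)$, and $n_0$, depending only on
$(C_\Q,C_\gamma,C_*,\rho_*,\delta,M_\delta)$, with the following property. Let
$n\geq n_0$, $t\geq1$ and $\eta\in(0,1]$. If
\begin{equation}
\label{eq:pen}
\pen_n(K,M)\geq\frac{C_\pen}{\eta}\frac{(\log n)^5}{n}
\Big\{w_M+d_{K,M}\big((\log n)^2+\log\Caux\big)\Big\}
\end{equation}
on $\Kcal_n\times\Mcal_n$, then with probability at least $1-e^{-t}-2n^{-2}$,
\begin{equation}
\label{eq:oracle}
\KL(\hat\theta)\leq(1+\eta)\inf_{K\in\Kcal_n,\,M\in\Mcal_n}
\Big\{\inf_{\theta\in S_{K,M,n}}\KL(\theta)+2\,\pen_n(K,M)\Big\}
+\frac{A}{\eta}\,t\,\frac{(\log n)^5}{n}.
\end{equation}
\end{theorem}

The original theorem is a special case.

\begin{corollary}[main theorem of \citealp{Leh21}]
Take $\Kcal_n=[n]$ and $\Mcal_n=\{M:m_M\leq n\}$. Theorem~\ref{th:main} remains
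true when \eqref{eq:pen} is replaced by
\[
\pen_n(K,M)\geq\frac{C_\pen}{\eta}\frac{(\log n)^{10}}{n}
\Big\{w_M+(\log n)^4d_{K,M}\big((\log n)^3\log\log n+\log\Caux\big)\Big\}
\]
and $(\log n)^5$ is replaced by $(\log n)^{10}$ in \eqref{eq:oracle}.
\end{corollary}

\begin{proof}
We may take $n_0\geq16$, so that $\log\log n\geq1$. The first replacement then
strengthens the hypothesis and the second weakens the conclusion.
\end{proof}

Two factors make up the $(\log n)^5$ of Theorem~\ref{th:main}:
\begin{itemize}
\item the filter needs of order $(\log n)^3$ steps to forget its starting point;
\item the log-densities are truncated at a level of order $(\log n)^2$.
\end{itemize}

\section{Perspectives}
\label{sec:persp}

The proof uses three properties of the predictive log-densities of an HMM: they
have an envelope with exponential tails, they depend little on the remote past,
and they admit a small net. The concentration step, Lemma~\ref{lem:bern}, does
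not involve the models. One can therefore expect the argument to apply to other
families with these properties, such as autoregressions with Markov regime.

We do not know the smallest possible power of $\log n$ in
Theorem~\ref{th:main}. Our route also has a limitation: Lemma~\ref{lem:bern}
requires both \As{forget} and \As{mix}, so it does not replace the inequality of
\citet{MPR09} for processes that are only mixing.

\section{Proof of the oracle inequality (Theorem~\ref{th:main})}
\label{sec:proof}

\subsection{Overview of the proof}

We state three lemmas and deduce the theorem from them. The lemmas are proved in
Section~\ref{sec:proofs}. Set
\[
\sigma=C_\Q\log n,\quad D=3C_\gamma(\log n)^2,\quad
k=\lceil2\sigma^2\log n\rceil,\quad
q=k+n_*+\Big\lceil\frac{\log(4n)}{c_*}\Big\rceil .
\]
By \As{mix}, $\rmix(q-k)\leq1/n$. Everything below is stated for $n$ large,
meaning larger than a constant $n_0$ that depends only on
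$(C_\Q,C_\gamma,C_*,\rho_*,\delta,M_\delta)$. Since $k$ is of order
$(\log n)^3$, we may assume in particular that
\begin{equation}
\label{eq:large}
n\geq16,\qquad\sigma^4\leq n,\qquad4(k+1)\leq n,\qquad
\frac{C_*\rho_*^{k-1}}{1-\rho_*}\leq\frac1n.
\end{equation}

Let $Z_i=Y_{i-k}^i$ be the window ending at time $i$. For a function $f$ on
$\Y^{k+1}$, write $\E f=\E f(Z_0)$ and $\|f\|_2=\|f(Z_0)\|_2$. Let
$L_i^*=\log p^*(Y_i\mid Y_{i-k}^{i-1})$. Call the window $Z_i$ \emph{good} if
$|L_i^*|\leq D$ and $b(Y_j)\leq D$ for all $i-k\leq j\leq i$. Define functions
$\ell_\theta$ and $f_\theta$ of a window by
\[
\ell_\theta(Z_i)=L_i^*-\log p_\theta(Y_i\mid Y_{i-k}^{i-1}),\qquad
f_\theta(Z_i)=\ell_\theta(Z_i)\one_{\{Z_i\text{ is good}\}}.
\]
Finally let $R=\sum_{i=1}^nL_i^*$, which does not depend on $\theta$.

The first lemma relates $f_\theta$ to the loss and to the log-likelihood.

\begin{lemma}[Truncation]
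\label{lem:trunc}
For all $\theta\in\Sn$,
\begin{equation}
\label{eq:moments}
|f_\theta|\leq3D,\qquad|\E f_\theta-\KL(\theta)|\leq\frac3n,\qquad
\E f_\theta^2\leq3D\Big(\E f_\theta+\frac1n\Big).
\end{equation}
Moreover, with probability at least $1-2n^{-2}$,
\begin{equation}
\label{eq:lik}
\sup_{\theta\in\Sn}\Big|R-l_n(\theta)-\sum_{i=1}^nf_\theta(Z_i)\Big|\leq kD.
\end{equation}
\end{lemma}

The second controls the deviations of one function.

\begin{lemma}[Bernstein inequality]
\label{lem:bern}
Let $f:\Y^{k+1}\to[-1,1]$ be measurable and $z>0$. With probability at least
$1-e^{4-z}$,
\[
\sum_{i=1}^nf(Z_i)-n\E f\leq n\E f^2+2qz.
\]
\end{lemma}

The third reduces each model to finitely many functions.

\begin{lemma}[Finite net]
\label{lem:net}
Let $(K,M)\in\Kcal_n\times\Mcal_n$ and $H_{K,M}=d_{K,M}(2D+\log\Caux)$. There is
a set $T_{K,M}\subset S_{K,M,n}$ with at most $e^{H_{K,M}}$ elements such that
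every $\theta\in S_{K,M,n}$ satisfies $\sup|f_\theta-f_{\theta'}|\leq1/n$ for
some $\theta'\in T_{K,M}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\epsilon=\eta/3$ and $z_{K,M}=H_{K,M}+w_M+K+t+5$. For every $(K,M)$ and
every $\theta'\in T_{K,M}$, apply Lemma~\ref{lem:bern} to
$\pm\epsilon f_{\theta'}/(3D)$ with $z=z_{K,M}$. The failure probabilities add
up to at most
\[
2e^{-1-t}\sum_{K\geq1}e^{-K}\sum_{M}e^{-w_M}\leq e^{-t}.
\]
Using the last bound in \eqref{eq:moments}, we obtain an event of probability at
least $1-e^{-t}-2n^{-2}$ on which \eqref{eq:lik} holds and, for all $(K,M)$ and
$\theta'\in T_{K,M}$,
\[
\Big|\sum_{i=1}^nf_{\theta'}(Z_i)-n\E f_{\theta'}\Big|
\leq\epsilon(n\E f_{\theta'}+1)+\frac{6qDz_{K,M}}{\epsilon}.
\]
We work on this event. Let $\theta\in S_{K,M,n}$ and take $\theta'$ as in
Lemma~\ref{lem:net}. The sums $\sum_if_\theta(Z_i)$ and $\sum_if_{\theta'}(Z_i)$
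differ by at most $1$, and $|n\E f_{\theta'}-n\KL(\theta)|\leq4$. Hence
\[
|R-l_n(\theta)-n\KL(\theta)|
\leq kD+5+\epsilon(n\KL(\theta)+5)+\frac{6qDz_{K,M}}{\epsilon}
\leq\epsilon n\KL(\theta)+\frac{7qDz_{K,M}}{\epsilon}.
\]
Since $K-1\leq H_{K,M}$, we have $z_{K,M}\leq w_M+2H_{K,M}+7t$. Also
$qD\leq C_0(\log n)^5$ with $C_0=3C_\gamma(2C_\Q^2+n_*+2+2/c_*)$. Take
$C_\pen=252\,C_\gamma C_0$ and $r=147\,C_0t(\log n)^5/(\eta n)$. Then
\eqref{eq:pen} gives, for all $(K,M)$ and $\theta\in S_{K,M,n}$,
\[
\Big|\frac{R-l_n(\theta)}{n}-\KL(\theta)\Big|
\leq\epsilon\KL(\theta)+\pen_n(K,M)+r.
\]
We use this bound at $\hat\theta$, then the definition of $\hat\theta$, and then
the bound at an arbitrary $\theta\in S_{K,M,n}$:
\begin{align*}
(1-\epsilon)\KL(\hat\theta)
&\leq\frac{R-l_n(\hat\theta)}{n}+\pen_n(\hat K,\hat M)+r\\
&\leq\frac{R-l_n(\theta)}{n}+\pen_n(K,M)+r
\leq(1+\epsilon)\KL(\theta)+2\,\pen_n(K,M)+2r.
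\end{align*}
As $(1+\epsilon)/(1-\epsilon)\leq1+\eta$ and $2/(1-\epsilon)\leq3$, this proves
\eqref{eq:oracle} with $A=441\,C_0$.
\end{proof}

\subsection{Proofs}
\label{sec:proofs}

We begin with the standard facts about the filter. Fix $\theta\in\Sn$ and points
$y_1,y_2,\dots$ at which $b$ is finite. By \Am{tail}, the observations have this
property almost surely. The forward vectors are defined by
\begin{equation}
\label{eq:forward}
\alpha_1=\pi,\qquad
\alpha_{i+1}(x')=\sum_x\alpha_i(x)\gamma_x(y_i)\Q(x,x').
\end{equation}
Their entries are positive, and
\begin{equation}
\label{eq:pred}
p_\theta(y_1^{i-1})=\sum_x\alpha_i(x),\qquad
p_\theta(y_i\mid y_1^{i-1})
=\frac{\sum_x\alpha_i(x)\gamma_x(y_i)}{\sum_x\alpha_i(x)}.
\end{equation}
Once normalized, $\alpha_i$ is either $\pi$ or a convex combination of rows of
$\Q$. So \Am{ergodic} gives
\begin{equation}
\label{eq:flat}
\frac1{\sigma K}\leq\frac{\alpha_i(x)}{\sum_{x'}\alpha_i(x')}\leq\frac\sigma K.
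\end{equation}

\begin{lemma}
\label{lem:filter}
For all integers $0\leq m<j$,
\begin{gather}
\big|\log p_\theta(y_j\mid y_1^{j-1})-b_\gamma(y_j)\big|\leq\log\sigma,
\label{eq:envelope}\\
\big|\log p_\theta(y_j\mid y_1^{j-1})-\log p_\theta(y_j\mid y_{j-m}^{j-1})\big|
\leq\sigma^4(1-\sigma^{-2})^m.
\label{eq:forget}
\end{gather}
For $m=k$, the right side of \eqref{eq:forget} is at most $1/n$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:envelope} follows from \eqref{eq:pred} and \eqref{eq:flat}.
For \eqref{eq:forget}, let $(\beta_i)_{i\geq j-m}$ follow the recursion
\eqref{eq:forward} from $\beta_{j-m}=\pi$, and put $r_i=\beta_i/\alpha_i$
entrywise. By \eqref{eq:flat}, $\max r_{j-m}\leq\sigma^4\min r_{j-m}$. Moreover
$r_{i+1}=P_ir_i$ for the stochastic matrix
\[
P_i(x',x)=\frac{\alpha_i(x)\gamma_x(y_i)\Q(x,x')}{\alpha_{i+1}(x')}
\geq\sigma^{-2}\,
\frac{\alpha_i(x)\gamma_x(y_i)}{\sum_{x''}\alpha_i(x'')\gamma_{x''}(y_i)}.
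\]
The rows of $P_i$ thus share a component of mass $\sigma^{-2}$. At each step,
$\min r_i$ does not decrease and $\max r_i-\min r_i$ is multiplied by at most
$1-\sigma^{-2}$. Therefore
\[
\max r_j/\min r_j\leq1+\sigma^4(1-\sigma^{-2})^m.
\]
By \eqref{eq:pred}, the ratio
$p_\theta(y_j\mid y_{j-m}^{j-1})/p_\theta(y_j\mid y_1^{j-1})$ is a quotient of
two weighted averages of $r_j$, and \eqref{eq:forget} follows. Finally,
$\sigma^4(1-\sigma^{-2})^k\leq\sigma^4n^{-2}\leq1/n$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:trunc} (truncation)}
\label{sec:trunc}

\paragraph{Tails.}
Markov's inequality gives $\P(L_0^*>v)\leq M_\delta e^{-\delta v}$. Since
$\lambda$ is a probability measure, $\E e^{-L_0^*}\leq1$, and so
$\P(L_0^*<-v)\leq e^{-v}$. Together with \Am{tail}, this shows that for $n$
large,
\begin{equation}
\label{eq:tails}
\P(|L_0^*|>D)\leq n^{-4},\qquad\P(b(Y_0)>D)\leq n^{-3}.
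\end{equation}
By \eqref{eq:envelope}, $|\ell_\theta(Z_0)|\leq|L_0^*|+b(Y_0)+\log\sigma$. The
same tail bounds therefore give $\|\ell_\theta\|_2\leq C\log n$, where $C$
depends only on $(C_\gamma,\delta,M_\delta)$. On good windows,
$|\ell_\theta|\leq2D+\log\sigma\leq3D-2$, which gives the first bound in
\eqref{eq:moments}.

\paragraph{Mean.}
By \eqref{eq:tails}, a window fails to be good with probability at most
$(k+2)n^{-3}$. By the Cauchy--Schwarz inequality, for $n$ large,
\begin{equation}
\label{eq:cs}
\E|\ell_\theta-f_\theta|\leq C(\log n)\sqrt{(k+2)n^{-3}}\leq1/n.
\end{equation}
By \As{forget} and \eqref{eq:forget}, the integrands in \eqref{eq:K} form a
Cauchy sequence for the essential supremum norm, and those with $m\geq k$ lie
within $2/n$ of $\ell_\theta(Z_0)$. So $\KL(\theta)$ is well defined and
$|\KL(\theta)-\E\ell_\theta|\leq2/n$. With \eqref{eq:cs}, this gives the second
bound.

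\paragraph{Second moment.}
The function $\psi(s)=e^{-s}-1+s$ satisfies $s^2\leq(2+|s|)\psi(s)$ for all real
$s$. Indeed, $\psi(s)\geq s^2/2$ for $s\leq0$. For $s\geq0$, the function
$(2+s)\psi(s)-s^2$ vanishes at $0$ and has derivative $1-(1+s)e^{-s}\geq0$.
Hence $f_\theta^2\leq3D\,\psi(\ell_\theta)$. On the other hand,
\[
\E e^{-\ell_\theta}\leq\E\int p_\theta(y\mid Y_{-k}^{-1})\,\lambda(dy)=1,
\]
so that $\E\psi(\ell_\theta)\leq\E\ell_\theta\leq\E f_\theta+1/n$. This gives the
third bound.

\paragraph{Log-likelihood.}
By \eqref{eq:tails}, the windows $Z_1,\dots,Z_n$ are all good outside an event
of probability at most $(n+k+1)n^{-3}\leq2n^{-2}$. When they are all good, for
every $\theta\in\Sn$,
\[
R-l_n(\theta)-\sum_{i=1}^nf_\theta(Z_i)
=\sum_{i=1}^n\Big(\log p_\theta(Y_i\mid Y_{i-k}^{i-1})
-\log p_\theta(Y_i\mid Y_1^{i-1})\Big).
\]
In absolute value, the terms with $i\leq k$ are at most $2\log\sigma$ by
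\eqref{eq:envelope}, and the others are at most $1/n$ by \eqref{eq:forget}. The
total is at most $2k\log\sigma+1\leq kD$. \qed

\subsubsection{Proof of Lemma~\ref{lem:bern} (Bernstein inequality)}

Let $h=f-\E f-\E f^2$ and $\phi=e^{h/2}$. Then $0<\phi\leq e$. Also
$\|\phi\|_2\leq1$, because $e^s\leq1+s+s^2$ on $[-1,1]$. Define functions $u_N$
of a window by $u_0=1$ and
\[
u_N(Z_0)=\E\Big[\prod_{j=0}^{N-1}\phi(Z_{jq})\Bigm|Z_0\Big].
\]
We claim that $\|u_{N+1}\|_2\leq e^{4/n}\|u_N\|_2$.

We first use forgetting. By the chain rule and \As{forget}, the conditional
log-densities of a string $Y_{q+1}^{q+m}$ given $Y_{-k}^q$ and given
$Z_q=Y_{q-k}^q$ differ by at most $\sum_{j\geq1}C_*\rho_*^{k+j-1}\leq1/n$,
whatever its length $m$. The product $\prod_{j=1}^N\phi(Z_{jq})$ is a
nonnegative function of $Z_q$ and of such a string. By stationarity,
\[
\E\Big[\prod_{j=1}^{N}\phi(Z_{jq})\Bigm|Y_{-k}^q\Big]
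\leq e^{1/n}\,\E\Big[\prod_{j=1}^{N}\phi(Z_{jq})\Bigm|Z_q\Big]
=e^{1/n}u_N(Z_q).
\]
Multiplying by $\phi(Z_0)$ and conditioning on $Z_0$ gives
\[
0\leq u_{N+1}(Z_0)\leq e^{1/n}\phi(Z_0)\,(\E u_N+V),\qquad
V=\E[u_N(Z_q)\mid Z_0]-\E u_N.
\]

We now use mixing. The variable $V$ is a centered function of $Z_0$, and
$\rmix(q-k)\leq1/n$, so
\[
\|V\|_2^2=\mathrm{Cov}\big(V,u_N(Z_q)\big)\leq\frac1n\|V\|_2\|u_N\|_2.
\]
The claim follows from the triangle inequality:
\[
\|u_{N+1}\|_2\leq e^{1/n}\big(\|\phi\|_2\,\E u_N+e\|V\|_2\big)
\leq e^{1/n}\Big(1+\frac en\Big)\|u_N\|_2\leq e^{4/n}\|u_N\|_2.
\]

Consequently $\E u_N\leq e^4$ for $0\leq N\leq n$. Split $[n]$ into its residue
classes $I_1,\dots,I_q$ modulo $q$, some of which may be empty. By the
arithmetic--geometric mean inequality and stationarity,
\[
\E\exp\Big(\frac1{2q}\sum_{i=1}^nh(Z_i)\Big)
\leq\frac1q\sum_{a=1}^q\E\prod_{i\in I_a}\phi(Z_i)
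=\frac1q\sum_{a=1}^q\E u_{|I_a|}\leq e^4.
\]
Markov's inequality gives $\P(\sum_ih(Z_i)>2qz)\leq e^{4-z}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:net} (finite net)}

\paragraph{Construction.}
The logarithms of the entries of $K\pi$ and $K\Q$ lie in
$[-\log\sigma,\log\sigma]$. Cut this interval into $n^3$ pieces of length at
most $n^{-2}$. Label each $\theta\in S_{K,M,n}$ by the pieces containing these
$K^2+K$ logarithms and, for each $x\in[K]$, by a bracket of size $n^{-3}e^{-D}$
from \Am{entropy} containing $\gamma_x\one_{\{b\leq D\}}$. Form $T_{K,M}$ by
choosing one parameter for each label that occurs.

If $K=1$, then $\pi$ and $\Q$ are fixed. If $K\geq2$, then
$K^2+K\leq2(K^2-1)$. In both cases, since $n^3\leq e^D$,
\[
|T_{K,M}|\leq n^{6(K^2-1)}\big(n^3e^D\Caux\big)^{m_MK}\leq e^{H_{K,M}}.
\]

\paragraph{Precision.}
Let $\theta$ and $\theta'=(K,\pi',\Q',\gamma')$ have the same label, and put
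$s=n^{-2}$. Then $\pi'\leq e^s\pi$ and $\Q'\leq e^s\Q$ entrywise. Both
$f_\theta$ and $f_{\theta'}$ vanish outside good windows, so consider a good
window $y_1^{k+1}$, with forward vectors $\alpha_i$ under $\theta$ and
$\alpha_i'$ under $\theta'$.

Fix $i\leq k+1$ and $x'$, and let $c(x)=\alpha_i(x)\Q(x,x')$. By \eqref{eq:flat}
and \Am{ergodic}, $\max c\leq\sigma^4\min c\leq n\min c$. Since $b(y_i)\leq D$,
\[
\sum_xc(x)\gamma_x(y_i)\geq Ke^{-D}\min c\geq\frac{e^{-D}}{n}\sum_xc(x).
\]
As $\gamma_x'(y_i)\leq\gamma_x(y_i)+n^{-3}e^{-D}$, it follows that
\[
\sum_x\alpha_i(x)\gamma_x'(y_i)\Q'(x,x')\leq e^s\sum_xc(x)\gamma_x'(y_i)
\leq e^s(1+s)\sum_xc(x)\gamma_x(y_i)\leq e^{2s}\alpha_{i+1}(x').
\]
Induction in \eqref{eq:forward} now gives $\alpha_{i+1}'\leq
e^{(2i+1)s}\alpha_{i+1}$ for $0\leq i\leq k+1$. Summing the entries, and then
exchanging $\theta$ and $\theta'$, we get
\[
|\log p_{\theta'}(y_1^i)-\log p_\theta(y_1^i)|\leq(2i+1)s.
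\]
The cases $i=k$ and $i=k+1$ together give
$|f_\theta-f_{\theta'}|\leq4(k+1)s\leq1/n$, by \eqref{eq:large}. \qed

\end{document}
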